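# Optimal Dynamic Programming for Bayesian Network Structure Learning with Bounded Vertex Cover Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks with vertex cover number at most $k$ are one of the few classes in which both learning and inference take polynomial time. Korhonen and Parviainen showed how to learn an optimal such network on $n$ nodes in time $4^k n^{2k+O(1)}$, and Harviainen and Koivisto improved this to $3^k n^{k+O(1)}$. In this paper, we give deterministic algorithms with running times $O(1.443^k n^{k+1})$ and $1.204^k n^{k+O(1)}$. The constants behind these bounds are $1/\ln 2$ and $2/\sigma$, where $\sigma$ is Somos' constant. We prove, without complexity assumptions, that both are optimal for dynamic programming with maxima and sums. Furthermore, when parent sets have constant size, we obtain a superexponential improvement, to $n^{k+O(1)}/k^{\Omega(k)}$.

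## 1 Introduction

A *Bayesian network* describes a joint probability distribution by a directed acyclic graph on the variables and a conditional distribution for each variable. *Learning* is the task of choosing the graph from data, and *inference* is the task of answering probabilistic queries with the resulting model.

Both tasks are NP-hard [3, 5], which has led to a search for restricted classes of networks in which they become easy. Trees are the classical example [4]. Bounded tree-width keeps inference tractable, but learning is NP-hard already for tree-width 2 [12]. Korhonen and Parviainen [13] therefore proposed to bound the *vertex cover number* of the moralised graph. Their main theorem states that an optimal network with vertex cover number at most $k$ can be found in time $4^k n^{2k+O(1)}$, and they also proved the problem W[1]-hard.

Grüttemeier and Komusiewicz [8] later proved W[2]-hardness and extended polynomial-time learning to bounded dissociation number. The fastest previous algorithm that we know of is due to Harviainen and Koivisto [9] and takes time $3^k n^{k+O(1)}$. It goes through the ordered vertex covers and, for each of them, assigns the parents from outside the cover by dynamic programming over subsets. For fixed $k$ the input already contains $\Theta(n^{k+1})$ scores. The remaining question is thus the exponential factor: how small can it be made, and can it be removed?

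### 1.1 Sharing Work Between Orders of the Cover

In this work, we treat all orders of a cover in a single computation. Once consecutive nodes of the order have received their parents, their relative order can be forgotten. The relative order of consecutive nodes that are still waiting for parents need not yet be chosen. Our states therefore record only an ordered partition of the cover.

**Results: faster learning.** These states give an algorithm with running time $O(k^2(\ln 2)^{-k}n^{k+1})=O(1.443^k n^{k+1})$ (Theorem 5). With a suitable schedule for the assignments, all but an exponentially small fraction of the states can be dropped. This gives our main result (Theorem 7), the running time $\beta^k n^{k+O(1)}$ for every

$$\beta>2/\sigma=1.2035\ldots,\qquad\text{where}\quad \sigma=\prod_{j\ge 1} j^{1/2^j}=1.6616\ldots$$

is Somos' constant [6].

**Results: matching lower bounds.** Our algorithms, like the algorithm of [13] and the standard algorithms for unrestricted networks [16, 18], apply a fixed sequence of maxima and sums to the scores. We show that both constants are optimal in this model. For fixed $k$ and large $n$, it requires $\Omega(k^{-1}(\ln 2)^{-k}n^{k+1})$ operations (Theorem 10). Moreover, no bound $\beta^k n^{k+O(1)}$ with $\beta<2/\sigma$ is possible (Theorem 11). In particular, such algorithms cannot remove the exponential factor.

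**Results: small parent sets.** In applications, the number of parents is usually limited by a constant $w$. In this case we obtain the running time $k^{-k/4^w}n^{k+O(1)}$ (Theorem 12).

## 2 Preliminaries

**Structure learning.** Let $N$ be a set of $n$ nodes and let $1\le k<n$. For a directed acyclic graph (DAG) $A$ on $N$, we denote the parent set of $v$ by $A_v$ and call $A_v\cup\{v\}$ the *family* of $v$. The *moralised graph* of $A$ joins two nodes if they lie in a common family. A *cover* of $A$ is a vertex cover of this graph, and $\tau(A)$ is the smallest size of a cover.

The input consists of real *local scores* $f_v(S)$ for $v\in N$ and $S\subseteq N\setminus\{v\}$ with $|S|\le k$. We seek a DAG that maximises $f(A)=\sum_v f_v(A_v)$ subject to $\tau(A)\le k$. Reading, adding and comparing scores take constant time. Supersets of covers are covers, so it suffices to consider covers of size exactly $k$. The following restates Lemma 2 of [13].

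**Lemma 1.** *A set $C$ is a cover of $A$ if and only if every family has at most one node outside $C$.*

*Proof.* An uncovered edge is precisely a pair of nodes outside $C$ in a common family. $\square$

When $C$ is fixed, we write

$$\hat f_v(X)=\max\{f_v(S) : S\subseteq X,\ |(S\cup\{v\})\setminus C|\le 1\}$$

for $X\subseteq N\setminus\{v\}$. The empty set always qualifies.

**Words.** A *window* of a sequence is an interval of positions, and a *run* of a word is a maximal window on which the word is constant. If the runs of $\omega$ have lengths $a_1,\dots,a_r$, let $W(\omega)=a_1!\cdots a_r!$. We give each window of length $j\ge2$ the *weight* $\lambda_j=\ln(j/(j-1))$. Then $\lambda_j<1$, $j\lambda_j\le 2$, and

$$\sum_{j\ge2}2^{1-j}\lambda_j=\sum_{j\ge2}2^{-j}\ln j=\ln\sigma. \tag{1}$$

**Sketches.** A *sketch* of an $m$-element set $U$ is an ordered partition of $U$ into nonempty labelled blocks, in which consecutive blocks have different labels. Its *word* lists the labels in order, each repeated as many times as its block has elements. A linear order *refines* the sketch if it puts earlier blocks before later ones. Conversely, a linear order of labelled nodes determines a sketch whose blocks are its runs.

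The number $F_m$ of ordered partitions of an $m$-element set satisfies $F_m=\Theta(m!\,(\ln 2)^{-m})$ [7]. Ordered partitions, under the name bucket orders, have previously been used in structure learning to trade time for space [17].

**Lemma 2.**

(a) *A sketch with word $\omega$ is refined by $W(\omega)$ linear orders, and $U$ has $m!/W(\omega)$ sketches with word $\omega$.*

(b) *For a fixed labelling of $U$, linear orders that agree on all differently labelled pairs have the same sketch.*

(c) *The total weight of the constant windows of $\omega$ is $\ln W(\omega)$.*

*Proof.* Part (a) is a multinomial count. For (b), if $x$ and $y$ have the same label, then $x$ is in an earlier run than $y$ exactly when some differently labelled node follows $x$ and precedes $y$. For (c), a run of length $a$ contributes $\sum_{j=2}^a(a-j+1)\lambda_j=\sum_{i=2}^a\sum_{j=2}^i\lambda_j=\ln a!$. $\square$

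**Max-plus circuits.** A *max-plus circuit* has the local scores and the constant $0$ as inputs, and each gate takes the maximum or the sum of two earlier values. It *solves* the learning problem for $n$ and $k$ if it outputs the optimal score for all real inputs. This is the standard model of pure dynamic programming [10, 11].

## 3 Complexity Results

### 3.1 Dynamic Programming over Sketches

Fix sets $C\subseteq U\subseteq N$ with $|C|=k$ and $|U|=m$. Fix also a *schedule*, that is, an enumeration $v_1,\dots,v_n$ of $N$. The schedule gives the order of the computation and is unrelated to the topological order of the network. The case $U\ne C$ will be needed from Section 3.2 onwards.

A *state* is a sketch of $U$ with labels *done* and *pending*. A *move* is a sketch of $U$ in which exactly one node $u$ is labelled *active* and the others are done or pending. Its *prefix* is the union of the blocks before $u$. The move leads from state $\alpha$ to state $\alpha'$, obtained by relabelling $u$ as pending and as done, respectively, and merging adjacent blocks with equal labels.

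Given a set $\mathcal M$ of moves, we build a weighted directed graph $G$. Its vertices are $[t,\alpha]$ and $[t,i,\alpha]$, where $0\le t\le n$, $0\le i<m$, and $\alpha$ is a one-block state or an endpoint of a move in $\mathcal M$. The arcs of *layer* $t\ge 1$ are listed below. Here $v=v_t$, and $\alpha\to\alpha'$ ranges over the moves in $\mathcal M$, with active node $u$ and prefix $X$.

| Case | Arc | Weight |
|---|---|---|
| $v\in U$ | $[t-1,\alpha]\to[t,\alpha]$, for every $\alpha$ | $0$ |
| $v\in U$ | $[t-1,\alpha]\to[t,\alpha']$, if $u=v$ | $\hat f_v(X)$ |
| $v\notin U$ | $[t-1,\alpha]\to[t,\alpha]$, for every $\alpha$ | $\hat f_v(U)$ |
| $v\notin U$ | $[t-1,\alpha]\to[t,\lvert X\rvert,\alpha']$ | $\hat f_v(X)+\hat f_u(X\cup\{v\})$ |
| $v\notin U$ | $[t,i,\alpha]\to[t,i,\alpha']$, if $i<\lvert X\rvert$ | $\hat f_u(X\cup\{v\})$ |
| $v\notin U$ | $[t,i,\alpha]\to[t,\alpha]$, for every $i,\alpha$ | $0$ |

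Informally, the third row leaves $v$ without children, the fourth gives it a first child, and the fifth gives it later children. The graph is acyclic, since each move increases the number of done nodes. A path is *complete* if it leads from $[0,\text{all pending}]$ to $[n,\text{all done}]$.

**Lemma 3.** *From a complete path, one can construct a DAG with cover $C$ whose score is the weight of the path.*

*Proof.* Each $u\in U$ is active in exactly one move of the path; let $X_u$ be its prefix. We first find a linear order of $U$ in which each $u$ has predecessor set $X_u$. Along the path, we maintain an ordering of each done block with the following property: every linear order that refines the current state and respects these orderings gives each done node $u$ the predecessor set $X_u$.

This holds vacuously at the start. Consider a move from $\alpha$ to $\alpha'$ with active node $u$. Its done blocks are those of $\alpha$. In $\alpha'$, the node $u$ is merged with any adjacent done blocks, and we order the merged block by concatenation. A linear order that refines $\alpha'$ and respects the new orderings then refines the move, so it gives $u$ the predecessor set $X_u$. It also refines $\alpha$ and respects the old orderings. The property is therefore preserved, and at the end we have the required order of $U$.

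Next we insert the nodes $v_t\notin U$. If layer $t$ uses no move, we put $v_t$ after all of $U$. Otherwise we put it just before the active node of the first move of that layer. The other moves of the layer have larger prefixes, so their active nodes also follow $v_t$.

The weight of the path now consists of one term $\hat f_x(Z_x)$ for each $x\in N$, where all nodes of $Z_x$ precede $x$. Choosing a maximising parent set for each term gives a DAG, which has cover $C$ by Lemma 1. $\square$

Conversely, let $A$ be a DAG with cover $C$ and topological order $\prec$. By Lemma 1, each $u\in U$ has at most one parent outside $U$. The *owner* of $u$ is this parent if it exists, and otherwise $u$ itself.

Arrange $U$ according to $\prec$, with all nodes pending. Make the nodes active and then done, one at a time, in the schedule order of their owners, breaking ties by $\prec$. The $m$ sketches that arise while a node is active are the *moves of $A$*.

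**Lemma 4.** *If $\mathcal M$ contains the moves of $A$, then $G$ has a complete path of weight at least $f(A)$.*

*Proof.* In layer $t$, use the moves of the nodes owned by $v_t$. Their prefixes increase, so the required arcs exist. The prefix of $u\in U$ contains all its parents in $U$, and any remaining parent is its owner. A node $v\notin U$ has all its parents and children in $C$, and it owns exactly its children. If it has children, then its parents lie in the prefix of the first one. Thus the term of each node $x$ is at least $f_x(A_x)$. $\square$

For nonempty $\mathcal M$, the graph has $O(nm|\mathcal M|)$ arcs. Its weights can be computed in time $O(2^m m^2n)$ by the recurrence of Ott and Miyano [16]: $\hat f_v(X)$ is the maximum of the values $\hat f_v(X\setminus\{x\})$ for $x\in X$, and of $f_v(X)$ if $X$ itself qualifies. A heaviest complete path can then be found in linear time. The shape of $G$ does not depend on the scores, so computing the weight of this path is a max-plus circuit.

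Now go through all $k$-element sets $C$, taking $U=C$, any schedule, and all moves. By Lemmas 3 and 4, the best path found gives an optimal DAG. A move is determined by an ordered partition, its active block, and the labels of the neighbouring blocks, so $|\mathcal M|\le 4kF_k$. The states and moves are the same for every $C$ up to renaming, so we list them once, in time $k^{O(1)}F_k=O((k/\ln 2)^k)$. Since $F_k\ge 2^{k-1}$, each cover then takes time $O(k^2F_kn)$. Using $k!\binom nk\le n^k$, we obtain:

**Theorem 5.** *An optimal DAG with vertex cover number at most $k$ can be found in time $O(k^2(\ln 2)^{-k}n^{k+1})$. Its score is computed by a max-plus circuit whose size satisfies the same bound.*

### 3.2 Restricting the Moves

By Lemma 2(a), words with short runs have the most sketches. If the owners are scheduled at random and none of them owns many nodes, then the runs are, roughly speaking, at least as long as those of fair coin flips. The next lemma supplies such schedules deterministically. We say that a set is *one-sided at $t$* if it is contained in $\{v_1,\dots,v_{t-1}\}$ or in $\{v_{t+1},\dots,v_n\}$.

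**Lemma 6.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$, depending only on $\varepsilon$, and a list of schedules, computable in time $n^{O(1)}$, with the following property. Let $I_1,\dots,I_\ell\subseteq N$ be nonempty sets with weights $\mu_1,\dots,\mu_\ell\in[0,1]$, such that each node lies in at most $\delta\ell$ of them. Then, for some schedule in the list and every $t$, the sets that are one-sided at $t$ have total weight at least*

$$\sum_{i=1}^{\ell}\mu_i\,2^{1-|I_i|}-\varepsilon\ell .$$

*Proof.* Choose an integer $J$ with $2^{-J}\le\varepsilon/3$ and a power of two $q\ge 3J/\varepsilon$. Let $\delta=\varepsilon^2/(10Jq)$.

We use a standard family of $n^{O(1)}$ functions $h\colon N\to\{1,\dots,q\}$ whose values are uniform and $2J$-wise independent (see [1]). Namely, embed $N$ in the smallest field of characteristic two with at least $\max(n,q)$ elements, evaluate a random polynomial of degree less than $2J$, and keep $\log_2q$ bits. Each $h$ gives a schedule by sorting the nodes by their values.

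Discard the sets with more than $J$ elements. This decreases the sum in the statement by at most $\varepsilon\ell/3$. For $1\le r\le q$, let $Z_r$ be the weight of the remaining sets on which $h$ is everywhere less than $r$ or everywhere greater than $r$. By convexity, a set of size $j\le J$ is counted with probability

$$\Big(\frac{r-1}{q}\Big)^j+\Big(\frac{q-r}{q}\Big)^j\ge 2^{1-j}\Big(1-\frac1q\Big)^j\ge 2^{1-j}-\frac\varepsilon3 .$$

The contributions of two disjoint sets are independent, and each remaining set meets at most $J\delta\ell$ sets. Hence $\operatorname{Var}Z_r\le J\delta\ell^2$. By Chebyshev's inequality, $Z_r<\mathbb E Z_r-\varepsilon\ell/3$ has probability at most $9J\delta/\varepsilon^2<1/q$. Some $h$ therefore avoids this event for all $r$. The sets counted by $Z_{h(v_t)}$ are one-sided at $t$, which proves the claim. $\square$

Let $\beta>2/\sigma$, and fix $\theta$ with $2/\beta<\theta<\sigma$. By (1), we can choose $j_0\ge3$ and $\varepsilon\in(0,1)$ with

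$$\sum_{j=2}^{j_0}2^{1-j}\lambda_j-j_0\varepsilon>\ln\theta. \tag{2}$$

Take $\delta$ from Lemma 6 and let $\eta=\delta/j_0^2$. By Theorem 5, we may assume that $k$ exceeds a suitable constant; in particular, $\eta k\ge1$. For every $k$-element set $C$, every $R\subseteq N\setminus C$ with $|R|\le1/\eta$, and every schedule from Lemma 6, we do the following.

**Step 1.** Let $U=C\cup R$ and $m=|U|$. List the set $\mathcal M$ of moves whose word $\omega$ satisfies $W(\omega)\ge\theta^m$.

**Step 2.** Build $G$ and find a heaviest complete path, if there is one.

**Step 3.** Convert the path into a DAG, and keep this DAG if it is the best so far.

By Lemma 3, every DAG produced is feasible. Let $A$ be an optimal DAG with cover $C$ and topological order $\prec$. Let $R$ consist of the nodes outside $C$ with more than $\eta k$ children. By Lemma 1, their sets of children are disjoint subsets of $C$, so $|R|\le1/\eta$. With $U=C\cup R$, every node owns at most $\eta k$ nodes.

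For each window of $(U,\prec)$ of length $j\in\{2,\dots,j_0\}$, take the set of owners of its nodes, with weight $\lambda_j$. This set has at most $j$ elements. The number $\ell$ of these sets satisfies $m\le\ell\le j_0m$, and each node lies in at most $j_0^2\eta k\le\delta\ell$ of them. Consider the schedule that Lemma 6 provides. If the set of owners of a window is one-sided at $t$, then the window is entirely done or entirely pending in each move of $A$ in layer $t$. By Lemma 2(c) and (2), the word $\omega$ of every move of $A$ therefore satisfies

$$\ln W(\omega)\ge(m-j_0)\sum_{j=2}^{j_0}2^{1-j}\lambda_j-\varepsilon j_0m\ge m\ln\theta$$

when $k$ is large enough. By Lemma 4, the algorithm finds an optimal DAG.

For the running time, there are $m2^{m-1}$ words with exactly one active letter. By Lemma 2(a), each word retained in Step 1 has at most $m!/\theta^m$ sketches. Thus $|\mathcal M|\le m\beta^m m!$, and we can list $\mathcal M$ by going through the words. Since $m=k+O(1)$, Steps 1–3 take time $\beta^k k!\,n^{O(1)}$. They are repeated $\binom nk n^{O(1)}$ times, for choices that do not depend on the scores. This establishes our main result.

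**Theorem 7.** *For every constant $\beta>2/\sigma$, an optimal DAG with vertex cover number at most $k$ can be found deterministically in time $\beta^k n^{k+O(1)}$; in particular, it can be found in time $1.204^k n^{k+O(1)}$. Its score is computed by a max-plus circuit whose size satisfies the same bound.*

### 3.3 Lower Bounds

We now show that max-plus circuits cannot improve either base. We follow the method of Jerrum and Snir [10] (see also [11]), which bounds the number of solutions that can share a gate. Fix a circuit that solves the learning problem, with $n>9k$, and delete the gates that do not lead to the output.

**Lemma 8.** *With each sum gate one can associate a partition of $N$ into three possibly empty parts $N_0,N_1,N_2$, and a set of DAGs said to pass the gate, so that the following hold.*

(a) *If $A$ and $A'$ pass the gate, then taking the parent sets from $A$ on one part and from $A'$ elsewhere gives a DAG with vertex cover number at most $k$.*

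(b) *For every DAG $A$ with $\tau(A)\le k$, there is a rooted binary tree with leaf set $N$ whose internal vertices are sum gates passed by $A$. The parts of each such gate are the leaves below its first child, the leaves below its second child, and the remaining leaves.*

*Proof.* Each input and gate *produces* a set of nonnegative integer vectors indexed by the pairs $(v,S)$. The input $f_v(S)$ produces the corresponding unit vector, and $0$ produces the zero vector. A maximum gate takes the union of its two sets, and a sum gate takes all pairwise sums. The value of a gate is the largest inner product of the score vector with a produced vector.

Since the circuit is correct for all real scores, the vectors produced at the output have the same convex hull as the incidence vectors of the feasible DAGs. These are $0$–$1$ vectors, so each is a vertex of the hull, and the hull has no other integer points. The output therefore produces exactly the feasible DAGs.

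For a sum gate, let $B_1,B_2$ be the sets produced by its two arguments. Let $B_0$ consist of the nonnegative integer vectors $b_0$ such that $b_0+b_1+b_2$ is produced at the output for all $b_1\in B_1$ and $b_2\in B_2$. Following a path to the output shows that $B_0$ is nonempty. The DAGs $b_0+b_1+b_2$ are those that pass the gate. Each gives every node exactly one parent set. Varying one summand at a time shows that all vectors in $B_a$ give parent sets to the same set $N_a$ of nodes. This proves (a).

For (b), unfold a derivation of the vector of $A$ into a tree, choosing one argument at each maximum gate. Delete the subtrees whose leaves are all $0$, and suppress the vertices with one child. $\square$

Call a set *large* if it has more than $3k$ nodes, and *small* otherwise. A sum gate is *central* if the complement of each of its parts is large.

In the tree of Lemma 8(b), *entering* a part with at least two nodes means walking to the adjacent gate in the direction of that part. One part of the new gate is the complement of the entered part, and the other two partition the entered part. We use three consequences.

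- A walk that always enters a part containing more than half of a fixed nonempty set never turns back, so it terminates.
- The tree contains a central gate. To find one, keep entering a part with more than $n/2$ nodes until there is none.
- Entering a large part from a central gate leads to a central gate.

Next we define the DAGs to be counted. Fix $s\le k$. A *test DAG* is given by distinct nodes $c_1,\dots,c_k,p_1,\dots,p_s$ and a map $\pi\colon\{1,\dots,k\}\to\{1,\dots,s\}$. The *sources* $p_1,\dots,p_s$ have no parents. The node $c_i$ has parents $c_1,\dots,c_{i-1}$ and $p_{\pi(i)}$. All other nodes have parent set $C=\{c_1,\dots,c_k\}$. By Lemma 1, $C$ is a cover.

**Lemma 9.** *For every central gate $g$, the test DAGs that pass $g$ satisfy the following.*

(a) *They all have the same set $C$.*

(b) *They agree on the order of any two nodes of $C$ that lie in different parts.*

(c) *There is a set $Q_g$ of at most $7k$ nodes, containing all small parts, such that in each of these DAGs every source outside $Q_g$ lies in the same part as all its children.*

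*Proof.* Let $A$ and $A'$ pass $g$, with sets $C$ and $C'$. The largest part and its complement are both large. Combine $A$ on the former with $A'$ on the latter. At most $2k$ nodes of a test DAG are sources or belong to its cover, so every node of $C\cup C'$ has more than $k$ children in the combination. Each such node belongs to every cover of size at most $k$. By Lemma 8(a), $C=C'$.

For (b), suppose that $c$ and $c'$ lie in different parts, and that $c'$ precedes $c$ in $A$ but follows it in $A'$. Taking $A$ on the part of $c$ and $A'$ elsewhere makes each a parent of the other, a contradiction.

For (c), fix $A'$, and let $Q_g$ consist of its sources and the at most two small parts. A source $p\notin Q_g$ of $A$ has $A'_p=C$. If it had a child in another part, then taking $A'$ on the part of $p$ and $A$ elsewhere would again create a cycle of length two. $\square$

Our first lower bound shows that the circuit of Theorem 5 is optimal within a factor $O(k^3)$ when $n$ is large.

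**Theorem 10.** *For $k\ge2$ and all $n$ sufficiently large in terms of $k$, every max-plus circuit solving the learning problem has $\Omega(k^{-1}(\ln 2)^{-k}n^{k+1})$ gates, where the implied constant is absolute.*

*Proof.* Let $s=2$. Choose a $k$-element set $C$, an ordered partition of $C$, and distinct $p_1,p_2\notin C$. For each choice, fix a test DAG whose order on $C$ refines the partition, with the odd-numbered blocks as the children of $p_1$ and the even-numbered blocks as the children of $p_2$. Let $Y_j$ consist of $p_j$ and its children.

Start at a central gate in the tree of this DAG. First, as long as a large part contains $Y_1$, enter it. Then, as long as a large part contains $Y_2$ and meets $Y_1$, enter it. Both phases terminate. Throughout the second phase no large part contains $Y_1$: this holds at its start, and at each step $Y_1$ therefore meets both the entered part and its complement. Charge the choice to the final gate $g$, which is central.

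By Lemma 9, the gate determines $C$, and $p_1\in Q_g$. If no large part contains $Y_2$, then also $p_2\in Q_g$. At most $49k^2F_k$ choices of this kind are charged to $g$.

Otherwise, some part $N_a$ contains $Y_2$ and is disjoint from $Y_1$. The children of $p_2$ are then exactly $C\cap N_a$. Given $a$, Lemmas 9(b) and 2(b) determine the ordered partition. At most $3\cdot7k\cdot n$ choices of this kind are charged to $g$.

For $n\ge kF_k$, each gate is thus charged at most $70kn$ times. The number of gates is at least

$$\binom nk\frac{F_k\,(n-k)(n-k-1)}{70kn},$$

and the claim follows from $F_k=\Theta(k!\,(\ln 2)^{-k})$. $\square$

The second lower bound shows that no polynomial factor in $n$ allows a base below that of Theorem 7.

**Theorem 11.** *Let $0<\beta<2/\sigma$ and $d\ge0$ be constants. For all sufficiently large $k$ and $n=2^{\lceil k^{4/5}\rceil}$, every max-plus circuit solving the learning problem has more than $\beta^k n^{k+d}$ gates.*

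*Proof.* For $0<\varepsilon\le1/6$, put

$$\gamma=\tfrac12+\varepsilon,\qquad \Lambda=2\sum_{j\ge2}\gamma^j\lambda_j,\qquad \rho=\gamma e^{\Lambda+\varepsilon}.$$

By (1), $\rho\to\sigma/2$ as $\varepsilon\to0$, so we can fix $\varepsilon$ with $\rho<1/\beta$. Let $s=\lceil k^{1/4}\rceil$. Draw a test DAG by choosing the sequence $c_1,\dots,c_k,p_1,\dots,p_s$ and the map $\pi$ uniformly and independently.

*Typical maps.* A triple $K_0,K_1,K_2\subseteq\{1,\dots,s\}$ is *balanced* if each set has size at most $\gamma s$ and the sizes sum to at most $2\gamma s$. A word $\omega\in\{0,1,2\}^k$ *fits* the triple if $\pi(i)\in K_{\omega_i}$ for all $i$. We call $\pi$ *typical* if every word that fits some balanced triple has $\ln W(\omega)\le(\Lambda+\varepsilon)k$.

Fix a balanced triple, and call a window *confined* if $\pi$ maps it into a single $K_a$. A window of length $j$ is confined with probability at most $\sum_a(|K_a|/s)^j\le2\gamma^j$. Let $\Phi$ be the total weight of the confined windows of lengths $2,\dots,6s$, so that $\mathbb E\Phi\le\Lambda k$. Constant windows of a fitting word are confined. Hence, if no window of length $6s$ is confined, Lemma 2(c) gives $\ln W(\omega)\le\Phi$ for all fitting words.

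McDiarmid's inequality [14] states that a function of $k$ independent variables, each of which can change it by at most $\Delta$, exceeds its mean by $x$ with probability at most $\exp(-2x^2/(k\Delta^2))$. Changing one value of $\pi$ changes $\Phi$ by at most $\sum_{j=2}^{6s}j\lambda_j\le12s$. A union bound over the triples shows that $\pi$ fails to be typical with probability at most

$$8^s\Big(2k\gamma^{6s}+\exp\big(-\varepsilon^2k/(72s^2)\big)\Big).$$

This tends to zero, since $8\gamma^6<1$ and $s\sim k^{1/4}$. For large $k$, the map is therefore typical with probability at least $1/2$.

*Charging.* Start at a central gate in the tree of the DAG. As long as a large part contains more than $s/2$ sources, enter it. Charge the DAG to the final gate, which is central.

Fix a gate $g$ that receives a charge. By Lemma 9(a), it determines $C$, and this particular set is drawn with probability $1/\binom nk$. Conditioning on this set, we bound the probability that $\pi$ is typical and the DAG is charged to $g$. There are two cases.

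First, suppose that at least $\varepsilon s$ sources lie in $Q_g$. This has probability at most

$$2^s\Big(\frac{7k}{n-k}\Big)^{\varepsilon s}=\exp\big(-\Omega(k^{21/20})\big),$$

which is at most $\rho^k/k!$ for large $k$.

Second, suppose that fewer than $\varepsilon s$ sources lie in $Q_g$. Let $K_a=\{j : p_j\in N_a\cup Q_g\}$. Each large part contains at most $s/2$ sources and each small part lies in $Q_g$, so this triple is balanced. Label each node of $C$ by the index of its part. By Lemmas 9(b) and 2(b), all test DAGs passing $g$ give the same sketch of $C$; let $\omega$ be its word. By Lemma 9(c), $\omega$ fits the triple. Thus, if this case ever occurs with a typical map, then $W(\omega)\le e^{(\Lambda+\varepsilon)k}$.

The random order of $C$ refines this fixed sketch with probability $W(\omega)/k!$. Given the order and any sources for which the triple is balanced, $\omega$ fits with probability at most $\gamma^k$. The second case therefore also has probability at most $\rho^k/k!$.

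*Counting gates.* Each gate accounts for probability at most $2\rho^k/(k!\binom nk)\le4\rho^kn^{-k}$, where the inequality holds for large $k$. Together the gates account for probability at least $1/2$, so there are at least $\rho^{-k}n^k/8$ of them. Since $1/\rho>\beta$ and $n^d=2^{o(k)}$, the claim follows. $\square$

## 4 Bounded Parent Set Size

The test DAGs of Section 3.3 have large parent sets. Suppose now that only parent sets of size at most a constant $w\ge1$ are permitted, and restrict the maximum defining $\hat f$ accordingly. We combine Lemma 6 with a familiar way of enforcing acyclicity along a graph decomposition, which is to store the order of only those nodes that are currently in use [2]; see [15] for structure learning along decompositions. Here the graph is unknown, and the schedules take the place of its decomposition.

**Theorem 12.** *For every constant $w\ge1$, an optimal DAG with vertex cover number at most $k$ and parent sets of size at most $w$ can be found deterministically in time $k^{-k/4^w}n^{k+O(1)}$.*

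*Proof.* Take $\delta$ from Lemma 6 with $\varepsilon=4^{-w}/2$, and let $\eta=\delta/(2w+2)$. For bounded $k$ the algorithm of Theorem 5 suffices, so we may assume that $k$ is large. As in Section 3.2, go through all covers $C$, all sets $U=C\cup R$ with $|R|\le1/\eta$, and all listed schedules. Put $m=|U|$ and $b=\lfloor(1-3\varepsilon)m\rfloor$.

A *configuration* at step $t$ consists of a set $D\subseteq U\cup\{v_t\}$ and a list $L$ of at most $b+1$ distinct nodes of $U\cup\{v_t\}$. The following transitions are allowed.

1. Insert a node of $U\cup\{v_t\}$ that is in neither $L$ nor $D$ at any position of $L$.
2. Add a node $x\in L\setminus D$ to $D$ and gain $\hat f_x(X)$, where $X$ is the set of nodes before $x$ in $L$.
3. Delete from $L$ a node that belongs to $D$.
4. End step $t$. If $v_t\notin U$, this requires $v_t\notin L$; we then remove $v_t$ from $D$ if it is there, and gain $\hat f_{v_t}(U)$ if it is not.

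The transitions form an acyclic graph. We find a path of maximum gain that starts with empty $L$ and $D$ and finishes step $n$ with $D=U$.

Every such path gives a feasible DAG whose score is the gain. Indeed, each node is inserted at most once, so we can maintain an order of all nodes inserted so far that has $L$ as a subsequence. Append the nodes that are never inserted. Each node contributes exactly one term, whose argument consists of nodes preceding it in this order.

Conversely, let $A$ be optimal, and define $R$ and the owners as in Section 3.2, using the present $\eta$. In addition, let each node outside $U$ that has children own itself. For $u\in U$, let $I_u$ be the set of nodes that own a node whose family contains $u$. This set contains the owner of $u$.

If $x\in U$ has no parent outside $U$, then its family has at most $w+1\le2w$ nodes in $U$. Otherwise, the families of $x$ and of that parent each have at most $w$ nodes in $U$. Hence $\sum_u|I_u|\le2wm$, and convexity gives

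$$\sum_{u\in U}2^{1-|I_u|}\ge 2^{1-2w}m=4\varepsilon m .$$

Each node lies in at most $(\eta k+1)(w+1)\le\delta m$ of the sets $I_u$. Lemma 6 with unit weights thus gives a schedule in which, for every $t$, at most $b$ of these sets fail to be one-sided at $t$.

Keep $L$ in a fixed topological order of $A$. Keep each $u\in U$ in $L$ from the first to the last step $t$ with $v_t\in I_u$. If $v_t\notin U$ has children, keep it in $L$ during step $t$. The list then never has more than $b+1$ nodes. In step $t$, apply transition 2 to all nodes owned by $v_t$. Their families are in $L$, so each gains at least its score in $A$. The childless nodes outside $U$ gain at least their scores by transition 4. Hence the algorithm finds an optimal DAG.

There are $O(4^m(b+1)!)$ configurations per step, each with polynomially many transitions. Since $m=k+O(1)$ and $\binom nk\le(en/k)^k$, the total time is

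$$(en/k)^k\,4^k\,k^{(1-3\varepsilon)k}\,n^{O(1)}=(4e)^k\,k^{-3\varepsilon k}\,n^{k+O(1)}.$$

For large $k$ we have $4e\le k^{\varepsilon}$, and $2\varepsilon=4^{-w}$ gives the stated bound. $\square$

## 5 Discussion

We have reduced the exponential factor in learning bounded vertex cover number networks from $3^k$ to $1.204^k$, and determined its optimal base for max-plus circuits. This base is $1/\ln 2$ if the dependence on $n$ is to be $n^{k+1}$, and $2/\sigma$ if any additional polynomial factor is allowed.

The results are theoretical, and we have not implemented the algorithms. The algorithm of Theorem 5 has small hidden constants, but its tables have more than $k!$ entries. In Theorems 7 and 12, the $O(1)$ in the exponent depends on $\beta$ and $w$, respectively, and is very large, so these bounds improve on Theorem 5 only when $k$ is much larger than $\log n$. For $k$ well above $\sqrt n$, enumerating unordered sets as in [13] can be cheaper.

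Several questions remain. The lower bounds do not cover algorithms that subtract scores or branch on comparisons, and we do not know whether such algorithms can reach time $n^{k+O(1)}$. Within the circuit model, it would be interesting to find the optimal base for each bound of the form $\beta^kn^{k+d}$ with fixed $d>1$. Finally, we do not know the best possible saving for parent sets of size $w$, even for $w=2$.
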